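# STABILITY OF THE PROXIMAL POINT METHOD IN BANACH SPACES ALMOST CHARACTERIZES HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how the iterates of the proximal point method, defined through the duality mapping of a uniformly convex and uniformly smooth Banach space, depend on the starting point. Stability is measured by a modulus $\omega(\varepsilon)$ which is uniform over 1-Lipschitz convex functionals, starting points near the unit sphere, and variable stepsizes of sum at most $1/2$. We show that $\omega(\varepsilon)\to0$ forces every type below 2 and every cotype above 2. Hence no equivalent uniformly convex and uniformly smooth norm makes the method stable in $\ell^p$, $L^p$ or $W^p_m$, $p\ne2$. If $\omega(\varepsilon)=O((\log\log1/\varepsilon)^{-\beta})$ with $\beta=10^5$, the space is isomorphic to a Hilbert space. The double logarithm is the right scale, since we construct a space not isomorphic to a Hilbert space in which the estimate holds with $\beta=1/15$. In this space, for Lipschitz convex functionals and away from the origin, the iterates also converge to a unique flow as the stepsizes tend to zero.

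## 1. INTRODUCTION

The proximal point method was brought into convex minimization by Martinet [12] and received its classical form from Rockafellar [17]. In a Hilbert space each of its steps is nonexpansive, and much of the theory rests on this fact. An error made at one step is never magnified later, and as the steps become short the iterates converge to a semigroup.

Let $B$ be a real uniformly convex and uniformly smooth Banach space, $J:B\to B^*$ its normalized duality mapping, and $f:B\to\mathbb R$ a continuous convex functional. Alber, Burachik and Iusem [1] studied the iteration

$$0\in\partial f(x^{k+1})+\lambda_k(Jx^{k+1}-Jx^k),\qquad\lambda_k>0.\tag{1.1}$$

They also allowed $\partial f$ to be replaced by an operator close to it in the Hausdorff distance. This leads to sequences satisfying

$$\operatorname{dist}\big(\lambda_k(Jy^k-Jy^{k+1}),\,\partial f(y^{k+1})\big)\le\varepsilon_k.\tag{1.2}$$

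Their stability theorems, like later ones (see, e.g., [7]), are asymptotic. They give conditions, including $\sum\varepsilon_k/\lambda_k<\infty$, under which $\{y^k\}$ is still a minimizing sequence. They do not say whether $y^k$ stays close to $x^k$.

Contractivity cannot be expected. It fails for metric gradient flows in normed spaces [15], the contraction estimate of [2] for general costs requires a symmetric cost, and explicit mirror descent with suitable kernels can be exponentially sensitive to its starting point [19]. These results leave open whether a weaker estimate holds for (1.1), perhaps after a change of norm.

To make the question precise, define the *modulus of stability*

$$\omega_B(\varepsilon)=\sup\|x^n-y^n\|.$$

The supremum is over all $n$, all 1-Lipschitz convex $f$, and all pairs of sequences generated by (1.1) with the same $f$ and the same parameters, subject to $\|x^0-y^0\|\le\varepsilon$ and

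$$\sum_{k<n}\lambda_k^{-1}\le\frac12,\qquad\frac34\le\|x^0\|,\|y^0\|\le\frac54.\tag{1.3}$$

Multiplying $f$ and all $\lambda_k$ by one positive number does not change the iterates, so the first condition is really a bound on $\operatorname{Lip}(f)\sum\lambda_k^{-1}$. We call the method *stable in $B$* if $\omega_B(\varepsilon)\to0$ as $\varepsilon\to0$. We prove the following.

(a) If the method is stable in $B$, then $B$ has type $p$ for all $p<2$ and cotype $q$ for all $q>2$ (Theorem 4.1).

(b) If $\omega_B(\varepsilon)=O((\log\log1/\varepsilon)^{-\beta})$ with $\beta=10^5$, then $B$ is isomorphic to a Hilbert space (Theorem 4.5). This covers every Hölder or logarithmic estimate.

(c) There is a space $B$, not isomorphic to a Hilbert space, in which that estimate holds with $\beta=1/15$, also for the inexact scheme (1.2) (Theorem 5.3). In this space the exponential formula holds away from the origin for every Lipschitz convex functional (Theorem 5.4).

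The last statement needs no compactness, in contrast with the classical existence theory for doubly nonlinear equations [4]. The whole picture resembles the one found by Johnson and Naor [9] for dimension reduction.

The proofs of (a) and (b) use parameters which vary with $k$, as permitted in [1]. We make no claim about the modulus restricted to constant parameters. The exponents in (b) and (c) have not been optimized, and the critical exponent remains undetermined.

## 2. PREVIOUS RESULTS ON HILBERT SPACES

The model for our results is the following classical theorem.

**Theorem 2.1.** [3], [17] *Let $B$ be a Hilbert space. Sequences given by (1.1) and (1.2) satisfy*

$$\|x^n-y^n\|\le\|x^0-y^0\|+\sum_{k<n}\varepsilon_k/\lambda_k.$$

*If $\lambda_k=n/t$ for $k<n$, then $x^n$ converges as $n\to\infty$ to the value at time $t$ of the unique solution of $0\in\dot x+\partial f(x)$, $x(0)=x^0$.*

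We next recall some results which recognize Hilbert spaces and spaces close to them. A space is *near Hilbert* if it has Rademacher type $p$ for all $p<2$ and cotype $q$ for all $q>2$.

**Theorem 2.2.** [10] *Let $g_i$ be independent standard Gaussian variables. A Banach space is isomorphic to a Hilbert space if $\mathbb E\|\sum g_i\eta_i\|$ lies between two positive constants for all finite families with $\sum\|\eta_i\|^2=1$.*

**Theorem 2.3.** (i) [13] *If $Y$ is infinite dimensional and $s$ is the supremum of its types or the infimum of its cotypes, then $Y$ contains almost isometric copies of $\ell^s_n$ for every $n$.*

(ii) [16] *A uniformly convex space is near Hilbert if and only if its dual is.*

(iii) [11] *The Banach–Mazur distance from an $n$-dimensional subspace of $\ell^p$ to $\ell^2_n$ is at most $n^{|1/p-1/2|}$. For $\ell^p_n$ itself equality holds.*

## 3. THE BANACH SPACE TECHNIQUE

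Put $X=B^*$ and $G(\xi)=\frac12\|\xi\|^2$ for $\xi\in X$. The derivative of $G$ is $J^*=J^{-1}$. Both $J$ and $J^*$ are homogeneous, monotone and uniformly continuous on bounded sets. We will use the Lyapunov functional

$$V(\xi,\eta)=G(\xi+\eta)+G(\xi-\eta)-2G(\xi).$$

Functionals of this form were introduced into uniqueness proofs by Gajewski [6].

The *gap* of a pair $(\xi^+,\xi^-)\in X^2$ is $\xi^+-\xi^-$. We say that $(\zeta^+,\zeta^-)$ *may follow* a pair with gap $\eta$ if

$$\langle\eta-(\zeta^+-\zeta^-),\,J^*\zeta^+-J^*\zeta^-\rangle\ge0.\tag{3.1}$$

A *chain* is a sequence of pairs $(\xi_k^+,\xi_k^-)$, finite or infinite to the left, each of which may follow the preceding one. It has *cost at most $c$* if there are unit vectors $u_k$ and numbers $d_k>0$, with $\sum d_k^{1/3}\le c$, such that the four points $\xi^\pm_{k-1},\xi^\pm_k$ lie within $d_k$ of $u_k$.

The pair $((1+\alpha)\zeta,\zeta)$, $\alpha>0$, is called *radial of size $\alpha$*. It may follow a pair with gap $\eta$ exactly when

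$$\langle\eta,J^*\zeta\rangle\ge\alpha\|\zeta\|^2.\tag{3.2}$$

This gives the following rule.

(R) *Among pairs lying within $1/10$ of a fixed unit vector, a radial pair may follow any radial pair of at least twice its size.*

The first lemma turns a chain of small cost into two proximal sequences. As usual in convex interpolation (see [18]), the functional is a supremum of affine ones.

**Lemma 3.1.** *There is an absolute constant $c_0>0$ with the following property. For every chain of cost at most $c_0$ there are a 1-Lipschitz convex $f$, numbers $\tau_k>0$ with $\sum\tau_k\le1/2$, and $r_k\in[1/2,1]$, such that $x_k^\pm=r_kJ^*\xi_k^\pm$ satisfy*

$$0\in\partial f(x_k^\pm)+\tau_k^{-1}(Jx_k^\pm-Jx_{k-1}^\pm).$$

*For a finite chain the first $r_k$ is 1. Otherwise $r_k\to1$ as $k\to-\infty$.*

*Proof.* Let $A$ be a large absolute constant and $c_0=1/(4A)$. Reading undefined terms as zero, put

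$$\tau_k=A(d_k^{1/3}+d_{k-1}^{1/3}),\qquad r_k=\prod_{j\le k}(1+\tau_j)^{-1},\qquad w_k^\pm=\frac{r_{k-1}\xi^\pm_{k-1}-r_k\xi_k^\pm}{\tau_k}.$$

Since $r_{k-1}-r_k=\tau_kr_k$, we have

$$\|w_k^\pm-r_ku_k\|\le2d_k/\tau_k\le2d_k^{2/3}/A.\tag{3.3}$$

Hence $\|w_k^\pm\|\le(1+\tau_k)^{-1}+2\tau_k^2/A^3\le1$. By (3.1), the inequality $r_{k-1}>r_k$ and monotonicity of $J^*$,

$$\langle w_k^+-w_k^-,x_k^+-x_k^-\rangle\ge0.$$

Therefore the affine functionals $a_k^\pm(x)=\frac12r_k^2+\langle w_k^\pm,x-x_k^-\rangle$ satisfy $a_k^\pm(x_k^\pm)\ge a_k^\mp(x_k^\pm)$.

Next, $\|\xi_k^\pm\|$ and $\langle u_k,J^*\xi_k^\pm\rangle$ are $1+O(d_k)$. By (3.3), for any choices of signs and an absolute constant $C$,

$$a_k(x_k)\ge\tfrac12r_k^2-Cd_k^{2/3},\qquad a_j(x_k)\le r_jr_k-\tfrac12r_j^2+C(d_j^{2/3}+d_k^{2/3}).$$

For $j\ne k$, the choice of the $\tau$'s gives $|r_j-r_k|\ge\frac A2\max(d_j,d_k)^{1/3}$. So $a_k(x_k)\ge a_j(x_k)$ if $A$ is large. Thus $f=\sup_{j,\pm}a_j^\pm$ agrees with $a_k^\pm$ at $x_k^\pm$. It is finite, convex and 1-Lipschitz, and $w_k^\pm\in\partial f(x_k^\pm)$. ∎

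The second lemma shows that uneven curvature of $G$ along a line can be used to magnify a gap. Given $\xi,v\in X$, write

$$\xi(s)=\xi+sv,\qquad g(s)=G(\xi(s)),\qquad\mu([s_1,s_2])=g'(s_2)-g'(s_1).\tag{3.4}$$

**Lemma 3.2.** *There are absolute constants $\theta_0,C_0>0$ with the following property. Let $0<\chi_-<\chi_+\le\theta\le\theta_0$ and $0<\sigma\le1$, and let $I_\pm\subset[-8,8]$ be intervals of length at least $\sigma$. Suppose that*

(i) $|\,\|\xi\|-1|\le\theta$ *and* $\|v\|\le\theta$,

(ii) $\mu(I_+)\ge\chi_+^2(|I_+|+\sigma)$ *and* $\mu(I_-)\le\chi_-^2(|I_-|-\sigma)$,

(iii) $|g'|\le\theta\chi_\pm$ *on* $I_\pm$,

(iv) $\kappa:=(q+q^{-1})/(2+C_0\theta)\ge1$, *where* $q=(\chi_+/\chi_-)^{1/2}$.

*Then for every $j\ge1$ there is a chain of $2j+2$ pairs, lying within $8(\|v\|+\chi_+)$ of $\xi$, which leads from a radial pair of size $3\chi_-\sigma\kappa^{2-2j}$ to a radial pair of size $\chi_+\sigma/6$.*

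*Proof.* Let $0<\sigma'\le\sigma$. Cover $I_+$ by $\lceil|I_+|/\sigma'\rceil$ subintervals of length $\sigma'$, and place $\lfloor|I_-|/\sigma'\rfloor$ nonoverlapping ones in $I_-$. By (ii) we find intervals $I_\pm(\sigma')\subset I_\pm$ of length $\sigma'$ with

$$\mu(I_+(\sigma'))\ge\chi_+^2\sigma',\qquad\mu(I_-(\sigma'))\le\chi_-^2\sigma'.$$

For $I=[s_1,s_2]\subset[-8,8]$, possibly a point, let $P(\alpha,I)=((1+\alpha)\xi(s_2),\xi(s_1))$. Its gap is $\eta=\alpha\xi(s_2)+|I|v$. Put $P_\pm(\sigma')=P(\chi_\pm\sigma',I_\pm(\sigma'))$.

We determine when $P_\pm(\sigma')$ may follow $P(\alpha,I)$. Write $\chi=\chi_\pm$, $I'=I_\pm(\sigma')=[u_1,u_2]$, $\alpha'=\chi\sigma'$, and

$$a=\alpha/\alpha',\qquad b=|I|/\sigma',\qquad y=\mu(I')/(\chi^2\sigma').$$

The second factor in (3.1) is $h=\alpha'J^*\xi(u_2)+h_0$, where $h_0=J^*\xi(u_2)-J^*\xi(u_1)$. We have $\langle v,J^*\xi(u)\rangle=g'(u)$ and $\langle\xi(s),J^*\xi(u)\rangle=2g(u)+(s-u)g'(u)$. So (i) and (iii) give

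$$\langle\xi(s_2),J^*\xi(u_2)\rangle=1+O(\theta),\qquad|\langle v,J^*\xi(u_2)\rangle|\le\theta\chi,$$

$$|\langle\xi(s_2),h_0\rangle|\le3\theta\chi\sigma'+16\mu(I'),\qquad\langle v,h_0\rangle=\mu(I').$$

As $\chi\le\theta$, it follows that

$$\langle\eta,h\rangle/\alpha'^2=a+by+O\big(\theta(a+b)\max(1,y)\big).$$

The same formula with $a=b=1$ applies to the gap $\eta'$ of $P_\pm(\sigma')$. Hence

$$\langle\eta-\eta',h\rangle/\alpha'^2\ge(a-1)+(b-1)y-C\theta(a+b+2)\max(1,y).$$

For the sign $-$ we have $y\le1$, and for the sign $+$ we have $y\ge1$. Suppose that $b\le1$ in the first case and $a\le1$ in the second. Then $(a-1)+(b-1)y\ge(a+b-2)\max(1,y)$. Taking $C_0=8C$ and $\theta_0\le1/C_0$, we conclude that (3.1) holds whenever

$$a+b\ge2+C_0\theta.\tag{3.5}$$

Now let $\sigma_i=\sigma\kappa^{2(i-j)}$. Noting that $1/3\le\kappa/q\le1$, consider

$$P(3\chi_-\sigma_1,\{0\}),\ P_-(\sigma_1),\ P_+(\kappa\sigma_1/q),\ \dots,\ P_-(\sigma_j),\ P_+(\kappa\sigma_j/q).$$

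At the first link $(a,b)=(3,0)$. From $P_-$ to $P_+$ we have $(a,b)=(1/(q\kappa),q/\kappa)$, and from $P_+$ to $P_-$ these values are interchanged. So (3.5) and the accompanying condition hold at every link.

The last pair has gap $\eta=\alpha\zeta+(\alpha/\chi_+)v$, where $\alpha\ge\chi_+\sigma/3$ and $\zeta=\xi(s)$ for some $s\in I_+$. By (iii), for small $\theta_0$,

$$\langle\eta,J^*\zeta\rangle\ge\alpha(\|\zeta\|^2-\theta)\ge\tfrac\alpha2\|\zeta\|^2.$$

By (3.2) we can append a radial pair of size $\chi_+\sigma/6$. Every coefficient $\alpha$ used is at most $3\chi_+$, which gives the bound on the distance to $\xi$. ∎

## 4. NECESSARY CONDITIONS FOR STABILITY IN A BANACH SPACE

### 4.1. Arbitrary modulus: type and cotype

We first show that outside the near Hilbert class a single functional suffices to destroy stability at any prescribed unit vector.

**Theorem 4.1.** *Suppose that $B$ is not near Hilbert and let $\|\bar x\|=1$. Then there are a 1-Lipschitz convex $f$ and $c>0$ with the following property. Every neighborhood of $\bar x$ contains points $x^0,y^0$ such that, for some $n$ and some parameters satisfying (1.3), the sequences given by (1.1) have $\|x^n-y^n\|\ge c$. In particular, the method is not stable in $B$.*

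*Proof.* Let $\bar\xi=J\bar x$ and $T=\{y\in X:\langle y,\bar x\rangle=0\}$. By Theorem 2.3 there is $s\ne2$ such that $T$, with any equivalent norm, contains almost isometric copies of all $\ell^s_n$. For $y\in T$ put

$$F(y)=G(\bar\xi+y)-\tfrac12\ge0,\qquad E(y)=F(y)+F(-y)=V(\bar\xi,y).$$

By uniform convexity, $\phi(r):=\inf\{E(y):y\in T,\ \|y\|=r\}$ is positive for $r>0$.

In the notation (3.4), set $M(l)=\mu([-l,l])/(2l)$. Since $V(\xi,lv)=\int_0^l\mu([-u,u])\,du$,

$$\tfrac12l^2M(l/2)\le V(\xi,lv)\le2l^2M(l).\tag{4.1}$$

We proceed in four steps. Throughout, $r$ is small and constants do not depend on it.

**1) A line with uneven curvature.** Write $\phi=\phi(r)$. The set $\{y\in T:E(y)\le\phi\}$ is the unit ball of an equivalent norm $|\cdot|$ on $T$, and $\|y\|\le r|y|$. We claim that, for a constant $c_1\in(0,1]$, there are $\xi=\bar\xi+y$ with $|y|\le4$, a vector $v\in T$ with $|v|=1$, and $l_\pm\in[c_1,8]$, such that

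$$M(l_+)\ge64M(l_-),\qquad M(l_+)\ge c_1\phi,\qquad|g'(0)|\le\phi/c_1.\tag{4.2}$$

Let $H=2^{14}$. If $E(8v)>H\phi$ for some $|v|=1$, take $y=0$. Then $g'(0)=0$, and (4.1) gives $M(8)\ge128\phi$ and $M(1/2)\le2\phi$, as required.

Otherwise $0\le F\le H\phi$ on $\{|y|\le8\}$. By convexity, every line with $|y|\le4$ and $|v|=1$ then has $|g'|\le H\phi$ on $[-1,1]$, and so $M(1)\le H\phi$.

Choose $v_1,\dots,v_n\in T$ with $|v_i|=1$ and $\frac12k^{1/s}\le|\sum_{i\le k}\pm v_i|\le2k^{1/s}$ for all $k\le n$. Let $S_k=l\sum_{i\le k}\pm v_i$, with independent uniform signs. Telescoping $\mathbb EG(\bar\xi+S_k)$ gives

$$\sum_{k=1}^n\mathbb E\,V(\bar\xi+S_{k-1},lv_k)=\mathbb E\,E(S_n).\tag{4.3}$$

If $s<2$, take $l=2n^{-1/s}$. Then $|S_k|\le4$ and $E(S_n)\ge\phi$. By (4.3) and (4.1), some $y=S_{k-1}$ and $v=v_k$ satisfy $M(l)\ge\phi\,n^{2/s-1}/8$. For $n$ large, depending only on $s$, this gives (4.2) with $l_+=l$ and $l_-=1$.

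If $s>2$, take $l=n^{-1/s}/4$. Then $|S_k|\le1/2$ and $E(S_k)\le\phi/2$. Now some $y=S_{k-1}$ and $v=v_k$ satisfy $M(l/2)\le32\phi\,n^{2/s-1}$. Convexity gives $F(y\pm2v)\ge2F(\pm v)-F(-y)$, whence

$$V(\bar\xi+y,2v)\ge2E(v)-2E(y)\ge\phi.$$

Thus $M(2)\ge\phi/8$, and for large $n$ we obtain (4.2) with $l_+=2$ and $l_-=l/2$.

**2) Magnification at one scale.** Let $c_2=c_1^{3/2}/12$. Apply Lemma 3.2 to this line, with

$$I_\pm=[-l_\pm,l_\pm],\quad\chi_+^2=M(l_+)/2,\quad\chi_-=\chi_+/4,\quad\sigma=6c_2\sqrt\phi/\chi_+\le c_1.$$

Condition (ii) follows from (4.2), which also gives $|g'|\le C\chi_\pm^2$ on $I_\pm$. Since $|g'|\le2\|v\|\le2r$, we have $\chi_+\le C\sqrt r$. So we may take $\theta=C\sqrt r$. Here $q=2$, and $\kappa\ge6/5$ for small $r$.

For a suitable absolute $j$ we obtain a chain $\mathcal A_r$ lying within $C\sqrt r$ of $\bar\xi$. It leads from a radial pair of size at most $10^{-3}c_2\sqrt{\phi(r)}$ to a radial pair of size $c_2\sqrt{\phi(r)}$.

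**3) Passage to the next scale.** We join $\mathcal A_r$ to $\mathcal A_{2r}$. If $\phi(2r)\le2^{11}\phi(r)$, rule (R) does this directly.

Otherwise take $\xi=\bar\xi$ and $v\in T$ with $\|v\|=r$ and $E(v)\le2\phi(r)$. Then $g'(0)=0$, $M(1/2)\le4\phi(r)$ and $M(2)\ge\phi(2r)/8$. Lemma 3.2 applies with $j=1$, $\theta=8\sqrt r$ and

$$I_-=[-\tfrac12,\tfrac12],\quad I_+=[-2,2],\quad\chi_-^2=8\phi(r),\quad\chi_+^2=M(2)/2,\quad\sigma=c_2/20,$$

because $q\ge2$. It gives a chain of four pairs, from a radial pair of size at most $\frac12c_2\sqrt{\phi(r)}$ to one of size at least $c_2\sqrt{\phi(2r)}/480$. By (R) it can be inserted between $\mathcal A_r$ and $\mathcal A_{2r}$.

**4) Conclusion.** Concatenate these chains for $r=2^{-i}$, $i\ge i_0$, in order of increasing $r$. The result is infinite to the left and has cost at most $C\sum_{i\ge i_0}2^{-i/6}$, which is below $c_0$ for large $i_0$.

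Lemma 3.1 provides $f$ and two sequences $x_k^\pm$ which both tend to $\bar x$ as $k\to-\infty$. Their last points are distinct, since the last pair is radial. Starting the method at $x_k^+$ and $x_k^-$, with $k$ sufficiently negative, proves the theorem. ∎

Type and cotype are isomorphic invariants, and the spaces below contain copies of $\ell^p$. This gives the following consequence.

**Corollary 4.2.** *Let $1<p<\infty$, $p\ne2$. The method is not stable for any equivalent uniformly convex and uniformly smooth norm on $\ell^p$, $L^p[0,1]$ or the Sobolev spaces $W_m^p$.*

### 4.2. Doubly logarithmic modulus: isomorphism with a Hilbert space

In this subsection $\dim B\ge2$, and we assume that for small $\varepsilon$

$$\omega_B(\varepsilon)\le C(\log\log1/\varepsilon)^{-\beta},\qquad\beta=10^5.\tag{4.4}$$

Constants may depend on $B$. Fix a unit vector $\bar\xi\in X$ and $0<\rho\le1/20$ with $(2\rho)^{1/3}\le c_0/2$. Put $\delta=1/25$.

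A *test line at scale $t$* is a line (3.4) with

$$\|\xi\|=1,\qquad\|\xi-\bar\xi\|\le\rho,\qquad\|v\|=t,\qquad\langle v,J^*\xi\rangle=0.$$

For such a line $g'(0)=0$, and $m:=\mu([-1,1])/2\le2t$ when $t\le1$. We call $t$ *rough* if some test line at scale $t$ satisfies

$$|g'(s)-ms|>t^\delta(t^2+m)\quad\text{for some }s\in[-1,1].$$

We call $t$ *quiet* if no number in $[t,t^{\delta/3}]$ is rough. The next two lemmas show that quiet scales are not too sparse, and that the parallelogram law nearly holds at them.

**Lemma 4.3.** *For every sufficiently small $t$ there is a quiet $\tilde t\le t/2$ with $\log(1/\tilde t)\le t^{-\delta/8}$.*

*Proof.* First let $t$ be small and rough. Take a line and a point $s$ which witness this, and put $\gamma=t^\delta$ and $D=\gamma(t^2+m)$.

The points $0$ and $s$ divide $[-1,1]$ into three intervals. The increments of $g'(u)-mu$ over them sum to zero, and the middle one exceeds $D$ in absolute value. Hence two of these intervals satisfy

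$$\mu(I_+)\ge m|I_+|+D/2,\qquad\mu(I_-)\le m|I_-|-D/2.$$

Since $\mu\ge0$, we get $|I_-|\ge\gamma/2$ and $m\ge\gamma t^2/4$.

Set $\sigma=\gamma/16$ and $\chi_\pm^2=m(1\pm\gamma/8)$. If $|I_+|<\sigma$, enlarge it within $[-1,1]$ to length $\sigma$. Condition (ii) of Lemma 3.2 then holds. Since $|g'|\le2m$ on $[-1,1]$, so do (i) and (iii), with $\theta=6\sqrt t$. As $\theta=o(\gamma^2)$, we have $\kappa\ge\exp(c\gamma^2)$ for an absolute $c>0$.

Taking $j=\lceil t^{-4\delta}\rceil$, we obtain for small $t$ a chain

$$\text{from radial size at most }\exp(-3t^{-\delta})\text{ to radial size at least }t^2.\tag{4.5}$$

It lies within $24\sqrt t$ of $\xi$, so its cost is $O(t^{1/6-4\delta})=o(1)$.

Now suppose that $t$ and $t'$ are both rough and small, with $\exp(-t^{-\delta})\le t'\le t$. By (R), the chain (4.5) for $t'$ can be followed by the one for $t$. The link costs at most $(2\rho)^{1/3}$, so the total cost is at most $c_0$. Lemma 3.1 yields

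$$\omega_B\big(\exp(-t'^{-\delta})\big)\ge t^2/4.$$

Together with (4.4), this gives

$$\log(1/t')\le Ct^{-2/\beta}.\tag{4.6}$$

Finally, let $t$ be any small number. If $t^{3/\delta}$ is quiet, take it as $\tilde t$. Otherwise there is a rough $t_1\in[t^{3/\delta},t]$, and we put $\tilde t=\exp(-t_1^{-3/\beta})$. Every $t'\in[\tilde t,\tilde t^{\,\delta/3}]$ lies in $[\exp(-t_1^{-\delta}),t_1]$ and violates (4.6) with $t_1$ in place of $t$. So $\tilde t$ is quiet. Moreover, $\log(1/\tilde t)\le t^{-9/(\beta\delta)}\le t^{-\delta/8}$. ∎

Put $a=\delta/2$. We localize by means of a bump function, a familiar device in this subject (cf. [5]).

**Lemma 4.4.** *There are $\rho_0>0$ and a continuous $b:X\to[0,1]$, equal to 0 for $\|y\|\le\rho_0$ and to 1 for $\|y\|\ge1$, with the following property. If $t$ is small and quiet, and $S_1,\dots,S_4$ are independent copies of a symmetric finitely valued random vector $S$, then for every $y\in X$*

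$$\big|\mathbb Eb(y+S_1+\dots+S_4)-\mathbb Eb(y+2S)\big|\le C\big(t^{2+a}+\mathbb P(\|S\|>t/80)\big).\tag{4.7}$$

*Proof.* Take a test line at scale $t$. Let $m_i$ be the value of $m$ for the direction $2^iv$, and let $t_i=2^it$. As long as $t_i\le t^{\delta/3}$, this scale is not rough. Using $s=\pm1/2$ we get

$$1+m_{i-1}/t_{i-1}^2\le(1+2t_i^\delta)(1+m_i/t_i^2).$$

Multiply these inequalities and use $m_i\le2t_i$ at the largest scale. This gives $t^2+m\le Ct^{2-\delta/3}$. Since $t$ itself is not rough,

$$g(s)=\tfrac12+\tfrac12ms^2+O(t^{2+2\delta/3}),\qquad|s|\le1.$$

Now let $\|\zeta-\bar\xi\|\le\rho/2$ and $\|w\|\le t/20$. With $\xi=\zeta/\|\zeta\|$, write $w=\alpha\xi+\alpha'v$, where $(\xi,v)$ is a test line at scale $t$, $|\alpha|\le t/20$ and $|\alpha'|\le1/10$. Put $n_s=\|\zeta\|+s\alpha$. By homogeneity, for $0\le s\le3$,

$$G(\zeta+sw)=n_s^2\,g(s\alpha'/n_s)=\tfrac12n_s^2+\tfrac12m\alpha'^2s^2+O(t^{2+2\delta/3}).\tag{4.8}$$

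The main term is a quadratic polynomial in $s$, with linear coefficient $O(t)$ and quadratic coefficient $O(t^{2-\delta/3})$.

By uniform convexity, $D(y)=G(\bar\xi+y)-\frac12-\langle y,J^*\bar\xi\rangle$ is at least some $d_0>0$ for $\|y\|\ge\rho/4$. Let $b=\psi\circ D$, where $\psi:\mathbb R\to[0,1]$ is smooth, vanishes below $d_0/2$, and equals 1 above $d_0$.

Write $\Delta_wb(y)=b(y+w)-b(y)$. For $\|y\|\le\rho/2$, (4.8) and Taylor's formula for $\psi$ show that $b(y+sw)$ is a quadratic polynomial in $s$ up to $O(t^{2+2\delta/3})$. For other $y$ it is constant on $0\le s\le3$. Thus

$$|\Delta_w^3b(y)|\le t^{2+a}\qquad(y\in X,\ \|w\|\le t/20).$$

We pass to mixed differences by Kemperman's identity

$$\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}b(y)=\sum_{I\subset\{1,2,3\}}(-1)^{|I|}\Delta^3_{w_I}b\Big(y+\sum_{i\in I}h_i\Big),\qquad w_I=-\sum_{i\in I}\frac{h_i}i.$$

To check it, expand each third difference. The terms with shift $kw_I$, $k=1,2,3$, cancel in pairs according to whether $k\in I$.

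Let $Q(u)=b(y+u)+b(y-u)-2b(y)$. For $\|u\|,\|w\|\le t/40$ we obtain

$$|Q(u+w)+Q(u-w)-2Q(u)-2Q(w)|=|\Delta_u^2\Delta_w^2b(y-u-w)|\le16t^{2+a}.$$

Also $|Q|\le2$ everywhere. By symmetry and independence, the four numbers

$$\mathbb EQ(S_1+\dots+S_4),\quad2\mathbb EQ(S_1+S_2),\quad4\mathbb EQ(S),\quad\mathbb EQ(2S)$$

therefore differ by at most the right hand side of (4.7). The last comparison uses $u=w$. Since $\mathbb Eb(y+Z)=b(y)+\frac12\mathbb EQ(Z)$ for symmetric $Z$, the lemma follows. ∎

**Theorem 4.5.** *If (4.4) holds, then $B$ is isomorphic to a Hilbert space.*

*Proof.* By Lemma 4.3 there are quiet scales $t_1>t_2>\cdots$, with $t_1$ as small as we wish, such that

$$t_{i+1}\le t_i/2,\qquad\log(1/t_{i+1})\le t_i^{-a/4}.$$

Put $l_i=\lfloor(1+a/4)\log_2(1/t_i)\rfloor$ and $R=t_1^{-a/20}$.

Let $Y_1,Y_2,\dots$ be independent copies of a symmetric finitely valued random unit vector $Y$ in $X$, and put $Z_k=2^{-k}\sum_{i\le4^k}Y_i$. No constant or smallness requirement below depends on $Y$. The bounded differences inequality [14] gives

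$$\mathbb P\big(\big|\|Z_k\|-\mathbb E\|Z_k\|\big|>u\big)\le2e^{-u^2/2}.\tag{4.9}$$

By Theorems 4.1 and 2.3(ii), $X$ is near Hilbert. So, if $t_1$ is small,

$$\mathbb E\|Z_k\|\ge R^{-1},\qquad\mathbb E\|Z_k\|^2\le R^2\qquad(k\le l_1).\tag{4.10}$$

We extend these bounds to all $k$ by Lindeberg's replacement method. Let $l_i\le k<l_{i+1}$ and $0<s\le R^2$, and suppose that $\mathbb E\|Z_{k-l_i}\|\le R^2$. Put $S=s2^{-l_i-1}Z_{k-l_i}$. Since $R^2\le t_i^{-a/10}$, (4.9) gives

$$\mathbb P(\|S\|>t_i/80)\le\mathbb P\big(\|Z_{k-l_i}\|>t_i^{-3a/20}/80\big)\le t_i^{2+a}.$$

In distribution, $sZ_k$ is a sum of $4^{l_i}$ independent copies of $2S$, and $sZ_{k+1}$ is a sum of $4^{l_i}$ independent copies of $S_1+\dots+S_4$. Replacing the summands one at a time and using (4.7), we get

$$|\mathbb Eb(sZ_{k+1})-\mathbb Eb(sZ_k)|\le C4^{l_i}t_i^{2+a}\le Ct_i^{a/2}.$$

There are at most $l_{i+1}\le Ct_i^{-a/4}$ such indices $k$, and $\sum_it_i^{a/4}\le CR^{-5}$. Consequently, if $k\ge l_1$ and $\mathbb E\|Z_j\|\le R^2$ for all $j<k$, then

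$$|\mathbb Eb(sZ_k)-\mathbb Eb(sZ_{l_1})|\le CR^{-5}\qquad(0<s\le R^2).\tag{4.11}$$

We show by induction that $\mathbb E\|Z_k\|\le R^2$ for all $k$. This holds for $k\le l_1$ by (4.10). For $k>l_1$ take $s=\rho_0/(10R)$. Markov's inequality gives $\mathbb Eb(sZ_{l_1})\le1/10$, so (4.11) gives $\mathbb P(\|Z_k\|\ge1/s)\le1/5$. By (4.9), $\mathbb E\|Z_k\|\le1/s+2\le R^2$ when $R$ is large.

For a lower bound take $s=2R$. By (4.10) and the Paley–Zygmund inequality,

$$\mathbb Eb(sZ_{l_1})\ge\mathbb P\big(\|Z_{l_1}\|\ge1/(2R)\big)\ge R^{-4}/4.$$

For large $R$, (4.11) now gives $\mathbb P(\|Z_k\|>\rho_0/s)\ge R^{-4}/8$ for all $k\ge l_1$. Fixing $t_1$, we have proved

$$\rho_0R^{-5}/16\le\mathbb E\|Z_k\|\le R^2\qquad(k\ge l_1).$$

Finally, take nonzero $\eta_1,\dots,\eta_n\in X$ with $\sum\|\eta_i\|^2=1$. Let $Y$ take each of the values $\pm\eta_i/\|\eta_i\|$ with probability $\|\eta_i\|^2/2$. By the finite dimensional central limit theorem and (4.9), $\mathbb E\|Z_k\|\to\mathbb E\|\sum g_i\eta_i\|$. Theorem 2.2 shows that $X$, and hence $B$, is isomorphic to a Hilbert space. ∎

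## 5. STABILITY ANALYSIS IN A NONHILBERTIAN SPACE

We now show that the double logarithm in Theorem 4.5 cannot be replaced by a triple one. The example is a renorming of a space $(\sum\ell^{p_n}_{k_n})_2$ with $p_n\to2$, of the kind considered by Johnson [8].

Call a finite dimensional norm *$L$-regular* if $G=\frac12\|\cdot\|^2$ is $C^3$ away from 0 and

$$L^{-1}\|\eta\|^2\le G''(\xi)(\eta,\eta)\le L\|\eta\|^2,\qquad\|G'''(\xi)\|\le L/\|\xi\|\qquad(\xi\ne0).$$

**Lemma 5.1.** *Let $0<\nu<1/2$. For every norm $\|\cdot\|$ on $\mathbb R^d$ there is a $C(d/\nu^2)^3$-regular norm $N$ with $|N(\xi)-\|\xi\||\le\nu\|\xi\|$ which is invariant under all linear isometries of $\|\cdot\|$. The constant $C$ is absolute.*

*Proof.* Let $m$ be the least even integer above $8d/\nu^2$, and let $P(\xi)$ be the mean of $\langle y,\xi\rangle^m$ over the dual unit ball. For a unit vector $\xi$, the part of that ball where $\langle y,\xi\rangle\ge1-\nu/2$ contains a ball of radius $\nu/4$. Hence

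$$1\ge P(\xi)^{1/m}\ge(1-\nu/2)(\nu/4)^{d/m}\ge1-\nu.$$

Measure vectors in the norm $P^{1/m}$. Where $P=1$, Hölder's inequality bounds the $k$-th derivative of $P$ by $m^k$. So the first three derivatives of $P^{2/m}$ are $O(m^3)$ there.

The Löwner–John ellipsoid gives an invariant Euclidean norm with $|\xi|\le\|\xi\|\le\sqrt d\,|\xi|$. Then $N^2=P^{2/m}+\nu|\cdot|^2$ has the required properties. ∎

Fix a large absolute constant $L_0$ and define

$$\nu_n=\exp(-L_n^3),\qquad L_{n+1}=\exp(\nu_n^{-3}).$$

**Lemma 5.2.** *There is a separable, uniformly convex and uniformly smooth space $X$, not isomorphic to a Hilbert space, with the following property. For each $R\ge1$ there is $C_R$ such that, for all $n$ and all $\xi,\eta$ with $R^{-1}\le\|\xi\|+\|\eta\|\le R$,*

$$\|J^*(\xi+\eta)-J^*(\xi-\eta)\|^2\le C_RL_n^3\big(V(\xi,\eta)+\nu_n\big),\tag{5.1}$$

$$\|J^*(\xi+\eta)+J^*(\xi-\eta)-2J^*\xi\|\le C_RL_n^2\big(V(\xi,\eta)+\sqrt{\nu_n}\big).\tag{5.2}$$

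*Proof.* Let $H=\ell^2_3$. We construct $L_n$-regular norms $N_n$ on spaces $Y_n=E_1\oplus\dots\oplus E_n\oplus H$ of dimension at most $L_n$, invariant under the orthogonal group of $H$. Such a norm can be written as $N_n(z,|h|)$. By convexity and symmetry,

$$N_n(z,r)\le N_n(z,cr)\le cN_n(z,r)\qquad(c\ge1).\tag{5.3}$$

Start with $Y_0=H$. Given $N_n$, let $E_{n+1}=\ell^p_k$, where $1/p=1/2+\nu_n$ and $k=\lceil\exp(\nu_n^{-2})\rceil$. Obtain $N_{n+1}$ by applying Lemma 5.1, with $\nu=\nu_n$, to the norm

$$(z,y,h)\mapsto N_n\big(z,(\|y\|_p^2+|h|^2)^{1/2}\big).$$

For large $L_0$, both the new dimension and the new regularity constant are at most $L_{n+1}$.

Let $X$ be the completion of $\bigcup_n(E_1\oplus\dots\oplus E_n)$ under $\|z\|=\lim_nN_n(z,0)$. It contains $E_{n+1}$ with distortion $1+O(\nu_n)$. By Theorem 2.3(iii), the distance from $E_{n+1}$ to a Euclidean space is at least $e^{1/\nu_n}$. So $X$ is not isomorphic to a Hilbert space.

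Consider a subspace of $Y_{n+1}$ of dimension at most three. By Theorem 2.3(iii), its projection into $E_{n+1}\oplus_2H$ embeds in $H$ with distortion $3^{\nu_n}$. By (5.3), the subspace itself embeds in $Y_n$ with distortion $1+O(\nu_n)$. Iterating and using density, we find that every subspace $Z\subset X$ of dimension at most three embeds in every $Y_n$ with distortion $1+O(\nu_n)$.

Write $L=L_n$ and $\nu=\nu_n$. Pulling back $\frac12N_n^2$ gives a function $\tilde G$ on $Z$ which comes from an $L$-regular norm and satisfies $|G-\tilde G|\le C\nu\|\cdot\|^2$. Hence, for $\|\xi\|+\|\eta\|\le R$,

$$\|\eta\|^2/(2L)-C_R\nu\le V(\xi,\eta)\le2L\|\eta\|^2+C_R\nu.\tag{5.4}$$

Since $L_n\nu_n\to0$, the left inequality gives uniform convexity. The right one shows that the modulus of smoothness satisfies $\rho_X(t)/t\to0$ along $t=\sqrt{\nu_n}$. This quotient is monotone, so $X$ is uniformly smooth.

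Given $\xi,\eta$ and a unit vector $\zeta$, take $Z$ to be their span. For $u\in Z$ with $\|u\|\le R$, convexity gives

$$\langle\zeta,J^*u\rangle\le\frac{G(u+\sqrt\nu\zeta)-G(u)}{\sqrt\nu}\le\tilde G'(u)\zeta+C_RL\sqrt\nu.$$

Applying this also to $-\zeta$, we see that the two derivatives differ by at most $C_RL\sqrt\nu$. Since $\tilde G'$ is $CL$-Lipschitz, (5.1) follows from (5.4) after taking the supremum over $\zeta$.

Finally,

$$\|\tilde G'(\xi+\eta)+\tilde G'(\xi-\eta)-2\tilde G'(\xi)\|\le C_RL\|\eta\|^2.$$

For $\|\eta\|\le1/(4R)$ this follows from the bound on the third derivative, and otherwise from the Lipschitz bound. Together with (5.4), it gives (5.2) in the same way. ∎

From now on $B=X^*$, with $X$ as in Lemma 5.2. Thus $B$ is uniformly convex and uniformly smooth, and is not isomorphic to a Hilbert space. Observe that the left hand side of (5.2) is the norm of $\nabla_\xi V$, and that

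$$\nabla_\eta V(\xi,\eta)=J^*(\xi+\eta)-J^*(\xi-\eta).$$

**Theorem 5.3.** *There are $C,\bar\varepsilon>0$ with the following property. Let $f$ be convex and 1-Lipschitz on $B$, and let $\{x^k\}$ and $\{y^k\}$ be given by (1.1) and (1.2), subject to (1.3). If*

$$\|x^0-y^0\|+\sum_{k<n}\varepsilon_k/\lambda_k\le\varepsilon\le\bar\varepsilon,$$

*then $\|x^n-y^n\|\le C(\log\log1/\varepsilon)^{-1/15}$.*

*Proof.* Choose $i$ with $\nu_{i+1}<\varepsilon\le\nu_i$, and write $L=L_i$ and $\nu=\nu_i$. Put

$$\xi_k=\tfrac12(Jx^k+Jy^k),\qquad\eta_k=\tfrac12(Jx^k-Jy^k),\qquad V_k=V(\xi_k,\eta_k).$$

Take $\bar\varepsilon\le1/8$. Then $\sum\|\xi_{k+1}-\xi_k\|\le1$, and $1/8\le\|\xi\|+\|\eta_k\|\le8$ for $\xi$ on the segment $[\xi_k,\xi_{k+1}]$. Integrating (5.2) along this segment gives

$$V(\xi_{k+1},\eta_k)+\sqrt\nu\le\exp\big(CL^2\|\xi_{k+1}-\xi_k\|\big)(V_k+\sqrt\nu).$$

By convexity of $V$ in $\eta$, monotonicity of $\partial f$, and (1.2),

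$$V_{k+1}-V(\xi_{k+1},\eta_k)\le\langle\eta_{k+1}-\eta_k,x^{k+1}-y^{k+1}\rangle\le2\varepsilon_k/\lambda_k.$$

Convexity also gives $V_0\le\langle\eta_0,x^0-y^0\rangle\le2\|x^0-y^0\|$. Therefore

$$V_n\le e^{CL^2}(2\varepsilon+\sqrt\nu)\le3e^{CL^2}\sqrt\nu.$$

Since $\nu=e^{-L^3}$, (5.1) yields $\|x^n-y^n\|\le\nu^{1/5}$ when $\bar\varepsilon$ is small. On the other hand,

$$\log\log(1/\varepsilon)\le\log\log(1/\nu_{i+1})=3\nu^{-3}.$$

The estimate follows. ∎

The same inequalities give the exponential formula.

**Theorem 5.4.** *Let $f$ be convex and 1-Lipschitz on $B$, let $x^0\in B$ and $T>0$, and suppose that either $T<\|x^0\|$ or $f(x^0)<f(0)$. Then the problem*

$$0\in\frac d{dt}Jx(t)+\partial f(x(t))\ \text{ a.e. on }[0,T],\qquad x(0)=x^0,\tag{5.5}$$

*has a unique solution with $Jx$ absolutely continuous. For partitions $0=t_0<\dots<t_n=T$, the sequences (1.1) with $\lambda_k=(t_{k+1}-t_k)^{-1}$ satisfy $\max_k\|x^k-x(t_k)\|\to0$ as the mesh tends to zero.*

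*Proof.* Interpolate the points $Jx^k$ linearly in time. These polygons are 1-Lipschitz. For small mesh they are uniformly bounded away from 0. This is clear if $T<\|x^0\|$. In the other case, the descent property $f(x^k)\le f(x^0)$ gives $\|x^k\|\ge f(0)-f(x^0)$.

Write two such polygons as $\xi(t)\pm\eta(t)$. On $(t_k,t_{k+1})$ the derivative of a polygon belongs to $-\partial f(x^{k+1})$. Monotonicity of $\partial f$ and uniform continuity of $J^*$ therefore give $\langle\dot\eta,\nabla_\eta V\rangle\le o(1)$, uniformly as both meshes tend to zero. By (5.2), for every $i$,

$$\frac d{dt}V(\xi,\eta)\le CL_i^2\big(V(\xi,\eta)+\sqrt{\nu_i}\big)+o(1).$$

Gronwall's inequality gives $\limsup\,\sup_tV\le e^{CTL_i^2}\sqrt{\nu_i}$. Apply (5.1) and let $i\to\infty$. It follows that the images of the polygons under $J^*$ converge uniformly to a curve $x$, and the polygons themselves converge uniformly to $Jx$.

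Their derivatives are bounded, so they converge weakly in $L^2(0,T;X)$ to $(Jx)'$. We can thus pass to the limit in the gradient inequality. For every interval $I\subset[0,T]$ and every $z\in B$,

$$\int_I\langle-(Jx)',z-x\rangle\,dt\le\int_I\big(f(z)-f(x)\big)\,dt.$$

Since $B$ is separable, (5.5) follows. Any solution of (5.5) can replace one of the two polygons in the comparison above, which proves uniqueness. ∎

**Remark 5.5.** If $X$ itself has a regular norm, (5.1), (5.2) and (5.4) hold with $\nu=0$. The proof of Theorem 5.3, with $V_0\le C\varepsilon^2$, then gives $\omega_B(\varepsilon)=O(\varepsilon)$. So "isomorphic" cannot be replaced by "isometric" in Theorem 4.5.

**Remark 5.6.** Moving the starting point from $x^0$ to $y^0$ has the same effect as a single error in (1.2) with $\varepsilon_0/\lambda_0=\|Jx^0-Jy^0\|$. Hence, in the spaces of Corollary 4.2, the distance between exact and inexact iterates admits no bound which tends to zero with $\sum\varepsilon_k/\lambda_k$ and is uniform over the parameters in (1.3).

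## REFERENCES

[1] Y. I. Alber, R. S. Burachik and A. N. Iusem, *A proximal point method for nonsmooth convex optimization problems in Banach spaces*, Abstr. Appl. Anal. **2** (1997), 97–120.

[2] P.-C. Aubin-Frankowski, G. E. Sodini and U. Stefanelli, *Evolution variational inequalities with general costs*, arXiv:2505.00559.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] E. DiBenedetto and R. E. Showalter, *Implicit degenerate evolution equations and applications*, SIAM J. Math. Anal. **12** (1981), 731–751.

[5] M. Fabian, J. H. M. Whitfield and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel J. Math. **44** (1983), 262–276.

[6] H. Gajewski, *On a variant of monotonicity and its application to differential equations*, Nonlinear Anal. **22** (1994), 73–80.

[7] A. N. Iusem and R. Gárciga Otero, *Inexact versions of proximal point and augmented Lagrangian algorithms in Banach spaces*, Numer. Funct. Anal. Optim. **22** (2001), 609–640.

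[8] W. B. Johnson, *Banach spaces all of whose subspaces have the approximation property*, in "Special Topics of Applied Mathematics", North-Holland, Amsterdam, 1980, 15–26.

[9] W. B. Johnson and A. Naor, *The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite*, Discrete Comput. Geom. **43** (2010), 542–553.

[10] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. **44** (1972), 583–595.

[11] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math. **63** (1978), 207–212.

[12] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–159.

[13] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45–90.

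[14] C. McDiarmid, *On the method of bounded differences*, in "Surveys in Combinatorics", Cambridge Univ. Press, 1989, 148–188.

[15] S. Ohta and K.-T. Sturm, *Non-contraction of heat flow on Minkowski spaces*, Arch. Ration. Mech. Anal. **204** (2012), 917–944.

[16] G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math. **115** (1982), 375–392.

[17] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[18] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim. **27** (2017), 1283–1313.

[19] S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren, *Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity*, preprint, 2026 (cited from memory and not used in the proofs).
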